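# The expurgated capacity of dense associative memory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a dense associative memory (DAM) gains if it may decline to store a few of its random messages. For a network of N neurons and fixed degree n, whose probes have each bit flipped with probability δ < 1/2, the one-step capacity for a typical message is asymptotic to $(1-2\delta)^{2(n-1)}N^{n-1}/(2(2n-3)!!\ln N)$. We prove that deleting a vanishing fraction of the messages replaces $(2n-3)!!$ by $(n-1)!$, with the energy function and the update rule left unchanged. Below the new threshold, every retained message is stable and is recovered in one step from almost all of its probes. The messages to delete are found in randomized polynomial time. We also prove a matching strong converse: no subset of a random pool, even a pool larger by any constant factor, has a higher one-step threshold.

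*Keywords:* Hopfield network, DAM networks, capacity, expurgation, strong converse

## 1. Introduction

The Hopfield network [1] stores binary messages of length N by adding up their outer products, and recalls them by thresholding. With random messages, a typical message is stable up to a load of $N/(2\ln N)$, and all messages are stable up to $N/(4\ln N)$ [2]. Krotov and Hopfield [3] raised the degree of the energy from 2 to n. The resulting DAM networks store on the order of $N^{n-1}/\ln N$ messages.

Bao, Zhang and Mao [4] posed the capacity problem for DAM networks in a form familiar from channel coding. The codebook is random, the probe comes from a binary symmetric channel with crossover probability δ, and the error must be small for each message. At error level 1/N, their lower bound on the one-step capacity is asymptotic to

$$C_\delta=\frac{(1-2\delta)^{2(n-1)}N^{n-1}}{2\,(2n-3)!!\,\ln N}.\tag{1}$$

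This bound comes from averaging over codebooks, so a particular network may still contain messages that it cannot recall. Channel coding removes such messages by *expurgation*: the worst codewords are discarded, and the others can only benefit [5]. That argument fails here, because the decoder is built from the codebook. Deleting one message changes the field of every neuron and can spoil a good message.

In this paper we determine what expurgation achieves in a DAM network. For fixed n and δ, the one-step capacity becomes

$$C_\delta^{\rm ex}=\frac{(1-2\delta)^{2(n-1)}N^{n-1}}{2\,(n-1)!\,\ln N}.\tag{2}$$

It is approached by deleting a polynomially small fraction of the messages, with a guarantee for every message that remains. It cannot be exceeded by deleting any fixed fraction. For $n=2$, expurgation thus closes the gap between typical messages and all messages. For $n\ge3$, it goes beyond the capacity for typical messages, by a factor that grows exponentially in n.

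The case $n=3$ shows where the gain comes from. A message $\xi$ whose overlap with the probe is X contributes essentially $\xi_iX^2=\xi_i(X^2-N)+N\xi_i$ to the field of neuron i. The last term causes one third of the crosstalk variance. Yet its total depends on only N sums, and there are almost $N^2$ messages from which to choose the deletions that cancel them. The work lies in showing that these deletions do no other harm, and that no selection can reduce the remaining crosstalk.

The appendices contain the proofs of the auxiliary statements.

## 2. Dense associative memory and expurgated capacity

### 2.1. DAM networks

Throughout, $n\ge2$ and $\delta\in[0,1/2)$ are fixed, and $N\to\infty$. We write

$$p=n-1,\qquad m=1-2\delta,\qquad D=\binom{N-1}{p},\qquad x_S=\prod_{j\in S}x_j .$$

The *pool* consists of independent uniform messages $\xi^1,\dots,\xi^M\in\{\pm1\}^N$. The network that stores $A\subseteq[M]$ has energy $-\sum_{\nu\in A}(\xi^\nu\cdot x)^n$. As in [4], its update rule $T^A=(T^A_1,\dots,T^A_N)$ is

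$$T_i^A(x)=\operatorname{sign}\sum_{\nu\in A}\Big[\Big(\xi_i^\nu+\sum_{j\ne i}\xi^\nu_jx_j\Big)^n-\Big(-\xi_i^\nu+\sum_{j\ne i}\xi^\nu_jx_j\Big)^n\Big].\tag{3}$$

Ties may be broken in any way. The following lemma separates the top-order part of this rule from the rest.

**Lemma 1.** *We have $T_i^A(x)=\operatorname{sign}h_i^A(x)$, where $h_i^A(x)=\sum_{\nu\in A}\xi_i^\nu\,\Gamma_i(\xi^\nu,x)$, $\Gamma_i=K_i+L_i$, and*

$$K_i(\xi,x)=\frac1D\sum_{S\not\ni i,\ |S|=p}\xi_Sx_S,\qquad L_i(\xi,x)=\sum_{S\not\ni i,\ |S|\le p-2}\kappa_{|S|}\,\xi_Sx_S$$

*for deterministic coefficients $\kappa_j$. Both $K_i$ and $\Gamma_i$ equal $(\xi\cdot x/N)^p+O(1/N)$. For fixed x and uniform ξ,*

$$EK_i^2=1/D\sim p!/N^p,\qquad E\Gamma_i^2\sim(2p-1)!!/N^p .$$

### 2.2. Definition of capacity

A *flip pattern* $\omega\in\{\pm1\}^N$ has independent entries, each equal to −1 with probability δ. A probe for $\xi^\mu$ is the entrywise product $\xi^\mu\omega$. For $\mu\in A$, let

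$$\operatorname{err}^A(\mu)=P_\omega\big(T^A(\xi^\mu\omega)\ne\xi^\mu\big),$$

where the messages are held fixed.

A size $M_0=M_0(N)$ is *achievable by expurgation* if there is a pool size $M=O(M_0)$ with the following property. For every $\varepsilon>0$, with probability tending to one, some $A\subseteq[M]$ has $|A|\ge M_0$ and $\max_{\mu\in A}\operatorname{err}^A(\mu)<\varepsilon$.

## 3. Capacity theorem and proof

We abbreviate "with probability tending to one" to w.h.p.

**Theorem 1.** *Fix $n\ge2$, $\delta\in[0,1/2)$ and $\gamma>0$, and let $M\sim\gamma\,C_\delta^{\rm ex}$.*

*(a) If $\gamma<1$, there are a constant $c_*>0$ and a randomized polynomial-time procedure that w.h.p. returns a set A with $|A|\ge(1-N^{-c_*})M$ such that*

$$T^A(\xi^\mu)=\xi^\mu\quad\text{and}\quad \operatorname{err}^A(\mu)\le N^{-c_*}\qquad\text{for every }\mu\in A .$$

*(b) Let γ be arbitrary, and fix $\rho>1$ and $\varepsilon>0$. Then w.h.p. every $A\subseteq[M]$ with $|A|\ge\rho\,C_\delta^{\rm ex}$ satisfies*

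$$\frac1{|A|}\sum_{\mu\in A}\operatorname{err}^A(\mu)\ge1-\varepsilon .$$

*Hence $\rho\,C^{\rm ex}_\delta$ is achievable by expurgation for $0<\rho<1$ and is not achievable for $\rho>1$.*

For comparison, (1) is the true threshold when nothing is deleted. This is known in substance (Section 5.1), and Appendix C gives a short proof for the rule (3).

**Proposition 1.** *Let $M\sim\gamma\,C_\delta$. Then $E\operatorname{err}^{[M]}(1)$ tends to 0 if $0<\gamma<1$ and to 1 if $\gamma>1$.*

### 3.1. Tools

From now on $M\asymp N^p/\ln N$, and C denotes a constant that may change from line to line. Put

$$\alpha=M/D\asymp1/\ln N,\qquad \ell=(\ln N)^{3n},\qquad\tau=\ell/\sqrt D .$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/N$. All such bounds below are uniform in the indices, so polynomially many of them may be combined. The notation $\|\cdot\|$ means the Euclidean norm of a vector or the operator norm of a matrix.

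Besides the inequalities of Hoeffding and Bernstein, we use five published results.

**(T1) Hypercontractivity** [6, Ch. 9]. A polynomial f of degree at most 2n in independent uniform signs satisfies $\|f\|_{L^q}\le(q-1)^n\|f\|_{L^2}$ for $q\ge2$. Taking $q=(\ln N)^2$ shows that $|f|\le\ell\|f\|_{L^2}$ w.o.p.

**(T2) Matrix Chernoff bound** [7]. Let $z_j\in\mathbb R^d$ be independent, with $\|z_j\|^2\le r$ and $\|\sum_jEz_jz_j^\top\|\le\lambda$. For $u\ge\lambda$,
$$P\Big(\Big\|\sum_jz_jz_j^\top\Big\|\ge u\Big)\le d\,(e\lambda/u)^{u/r}.$$

**(T3) Convex concentration** [8]. If f is convex and L-Lipschitz, and s is a vector of independent uniform signs, then $P(|f(s)-Ef(s)|>t)\le C\exp(-t^2/(CL^2))$ for an absolute constant C.

**(T4) Kolmogorov's lower bound** [9, Lemma 8.1]. Let s be as above and let $\sigma^2=\sum_ja_j^2$. If $t/\sigma\to\infty$ and $t\max_j|a_j|/\sigma^2\to0$, then $P(\sum_ja_js_j>t)\ge\exp(-(1+o(1))t^2/(2\sigma^2))$.

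**(T5) Sensitivity of threshold functions** [10]. If $f:\{\pm1\}^N\to\{\pm1\}$ is the sign of a polynomial of degree at most n, then $\sum_jE(\partial_jf)^2\le\sqrt N(\ln N)^{C}$ for large N. Here $\partial_jf=(f|_{x_j=1}-f|_{x_j=-1})/2$.

Let $\mathcal P$ be the family of all p-subsets of $[N]$. Let $\mathcal L=\{S:1\le|S|\le n-2\}$ and $d=|\mathcal L|=O(N^{p-1})$. We write Ψ for the matrix with rows $(\xi^\nu_S)_{S\in\mathcal P}$, and Φ for the matrix with rows $\phi_\nu=(\xi^\nu_S)_{S\in\mathcal L}$. For $n=2$ the family $\mathcal L$ is empty, and all terms that involve it are absent.

**Lemma 2.** *There is a constant $c_0>0$ such that, w.o.p.:*

*(i) $\|\Psi\|^2\le N^p\ln N/\sqrt{\ln\ln N}$ and $\|\Phi\|^2\le8M$;*

*(ii) for every $a\in[0,1]^M$ with at most $c_0M$ entries different from 1, all eigenvalues of $\sum_\nu a_\nu\phi_\nu\phi_\nu^\top$ are at least $c_0M$.*

### 3.2. Proof of Theorem 1(a)

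Let $b=\sqrt\gamma\,m^p$, so that $\alpha\sim b^2/(2\ln N)$. Choose constants $b<t_0<t_1<t_2<m^p$, and choose $c\in(0,1/4]$ with $t_0^2/b^2\ge1+4c$. Put

$$J=\lceil N^c\rceil,\qquad\eta=N^{-c/2},\qquad\zeta=\ell N^{-c}.$$

Let $\tilde K_i$ be $K_i$ clipped to $[-\tau,\tau]$, and define

$$z_\mu(\omega)=\max_i\Big(-\xi_i^\mu\sum_{\nu\ne\mu}\xi_i^\nu\,\tilde K_i(\xi^\nu,\xi^\mu\omega)\Big).$$

The procedure has three stages, each of which takes polynomial time for fixed n.

1. **Test.** Draw flip patterns $\omega^1,\dots,\omega^J$, let $\omega^0=\mathbf 1$, and set $z^*_\mu=\max_{0\le j\le J}z_\mu(\omega^j)$. Let $a_\mu=1$ if $z_\mu^*\le t_1$ and $a_\mu=0$ if $z^*_\mu\ge t_2$, with linear interpolation in between.

2. **Balance.** Compute
$$\Sigma=\sum_\nu a_\nu\phi_\nu\phi_\nu^\top,\quad\theta=\Sigma^{-1}\sum_\nu a_\nu\phi_\nu,\quad u_\nu=\langle\theta,\phi_\nu\rangle,\quad w_\nu=(1-\eta)\,a_\nu(1-u_\nu).$$
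If Σ is singular, use $\theta=0$.

3. **Round.** Put each ν into A independently, with probability $w_\nu$ clipped to $[0,1]$.

If Σ is invertible, then $\sum_\nu w_\nu\phi_\nu=0$. Since $\xi_i\xi_S=\xi_{S\cup\{i\}}$ for $i\notin S$, it follows that

$$\sum_\nu w_\nu\,\xi_i^\nu L_i(\xi^\nu,x)=0\qquad\text{for all }i\text{ and }x.\tag{4}$$

**Step 1: few messages fail the test.** Given $\xi^\mu$ and ω, the summands in $z_\mu(\omega)$ for a fixed i are independent and symmetric. They are bounded by $\tau=o(\alpha)$ and have total variance at most α. Bernstein's inequality gives

$$P(z^*_\mu>t_0)\le(J+1)\,N\cdot N^{-t_0^2/b^2+o(1)}\le N^{-3c+o(1)}.$$

Also, $E\|\sum_\nu\phi_\nu\|^2=Md=O(M^2\ln N/N)$. Let $B=\{\mu:z^*_\mu>t_0\}$. By Markov's inequality, w.h.p.

$$|B|\le MN^{-2c},\qquad\Big\|\sum_\nu\phi_\nu\Big\|\le MN^{-c}.\tag{5}$$

The test also controls fresh probes. The number $q_\mu=P_\omega(z_\mu(\omega)>t_2)$ depends only on the messages. If $q_\mu>\eta$, then the conditional probability that $z^*_\mu\le t_2$ is at most $(1-\eta)^J\le\exp(-N^{c/2})$. Hence, w.o.p., for all μ,

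$$a_\mu>0\ \Longrightarrow\ z_\mu(\mathbf 1)\le t_2\ \text{ and }\ q_\mu\le\eta.\tag{6}$$

**Step 2: one message has little effect on the other weights.** For a given μ, run the first two stages without message μ, using the same constants and test patterns. Mark the resulting quantities with primes, and set $a'_\mu=0$. They are independent of $\xi^\mu$, so (T1) gives, w.o.p.,

$$|\langle\theta',\phi_\mu\rangle|\le\ell\|\theta'\|.\tag{7}$$

Let $\mathcal E$ be the event that Lemma 2, (5) and (6) hold, and that (7) holds for every μ. Then $P(\mathcal E)\to1$. The rest of this step is deterministic on $\mathcal E$.

Removing μ changes every other score $z^*_\nu$ by at most τ. Therefore $a_\nu=a'_\nu=1$ outside $B\cup\{\mu\}$, and

$$\sum_{\nu\ne\mu}(a_\nu-a'_\nu)^2\le C\tau^2|B|\le C\zeta^2.\tag{8}$$

In particular, Lemma 2(ii) applies to both Σ and Σ′. By (5),

$$\|\theta\|\le\frac{MN^{-c}+\|\Phi\|\sqrt{|B|}}{c_0M}\le CN^{-c}.$$

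Since $\sum_\nu a_\nu(1-u_\nu)\phi_\nu=0$, we have

$$\Sigma'(\theta'-\theta)=\sum_\nu(a'_\nu-a_\nu)(1-u_\nu)\phi_\nu .$$

We bound the term $\nu=\mu$ using $\|\phi_\mu\|=\sqrt d\le\zeta\sqrt M$, and the other terms using (8) and $\|\Phi\|^2\le8M$. This gives

$$\|\theta'-\theta\|\le C(1+\|u\|_\infty)\,\zeta/\sqrt M.\tag{9}$$

Combining (7) and (9),

$$|u_\mu|\le\ell\|\theta\|+(\ell+\sqrt d)\|\theta'-\theta\|\le C\zeta+o(\zeta)(1+\|u\|_\infty).$$

This holds for every μ, so $\|u\|_\infty\le C\zeta=o(\eta)$.

It follows that $w\in[0,1]^M$, so the third stage involves no clipping. The deletion probabilities $v_\nu=1-w_\nu$ are at most 2η outside B, and so

$$\sum_\nu v_\nu^2\le\sum_\nu v_\nu\le3\eta M.\tag{10}$$

Finally, for $\nu\ne\mu$,

$$\frac{w_\nu-w'_\nu}{1-\eta}=(a_\nu-a'_\nu)(1-u_\nu)+a'_\nu\langle\theta'-\theta,\phi_\nu\rangle .$$

By (8), (9) and the bound on $\|\Phi\|$,

$$\sum_{\nu\ne\mu}(v_\nu-v'_\nu)^2\le C\zeta^2.\tag{11}$$

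**Step 3: the deletions do no harm.** Let $\beta_\nu$ be the indicator of $\nu\in A$. Fix μ and let $x=\xi^\mu\omega$, where ω is either $\mathbf 1$ or a fresh flip pattern. On $\mathcal E\cap\{\mu\in A\}$, Lemma 1 and (4) give

$$\xi_i^\mu h_i^A(x)=\Big(\frac{\xi^\mu\cdot x}{N}\Big)^p+O\Big(\frac1N\Big)+\xi_i^\mu\Big(\sum_{\nu\ne\mu}\xi_i^\nu K_i(\xi^\nu,x)-\Delta_i+\Delta_i^*\Big),\tag{12}$$

where

$$\Delta_i=\sum_{\nu\ne\mu}v_\nu\,\xi_i^\nu K_i(\xi^\nu,x),\qquad\Delta^*_i=\sum_{\nu\ne\mu}(\beta_\nu-w_\nu)\,\xi_i^\nu\,\Gamma_i(\xi^\nu,x).$$

The following four estimates hold on $\mathcal E$ for all i, outside an exceptional event whose probability is smaller than every power of $1/N$.

- By Hoeffding's inequality, $\xi^\mu\cdot x/N\ge m-\ell/\sqrt N$.

- By (T1), $|K_i(\xi^\nu,x)|\le\tau$ and $|\Gamma_i(\xi^\nu,x)|\le C\tau$ for all $\nu\ne\mu$. In particular, the clipping in $z_\mu(\omega)$ has no effect.

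- We have $\Delta_i=o(1)$. By (11) and Cauchy–Schwarz, replacing v by v′ changes $\Delta_i$ by at most $C\zeta\tau\sqrt M\le C\ell\zeta$. Given the other messages and the test patterns, the new sum is a polynomial of degree p in the uniform vector x. Its $L^2$ norm is at most $D^{-1}\|\Psi\|(\sum_{\nu\ne\mu}v_\nu'^2)^{1/2}$, which is $O(\sqrt\eta)$ on $\mathcal E$ by Lemma 2, (10) and (11). So (T1) bounds the new sum by $C\ell\sqrt\eta$.

- We have $|\Delta^*_i|\le1/\ln N$. Given everything except the rounding, its summands are independent, centred and bounded by Cτ. Their total variance is at most $C\tau^2\sum_\nu v_\nu\le C\ell^2\eta$, so Bernstein's inequality applies.

When these estimates hold, (12) gives

$$\min_i\xi_i^\mu h_i^A(x)\ge m^p-z_\mu(\omega)-o(1),$$

which is positive if $z_\mu(\omega)\le t_2$.

Now condition on the messages, the test patterns and A. By Markov's inequality and a union bound, w.h.p. the exceptional event of every μ has conditional probability at most $1/N$. For $\omega=\mathbf 1$ no randomness is left, so the exceptional event does not occur. By (6), every $\mu\in A$ is then stable and has $\operatorname{err}^A(\mu)\le\eta+1/N$.

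By (10) and Chebyshev's inequality, w.h.p. at most $4\eta M$ messages are deleted. This proves (a) with $c_*=c/3$. ∎

### 3.3. Proof of Theorem 1(b)

Call A *large* if $|A|\ge\rho\,C_\delta^{\rm ex}$. Draw one probe $x^\mu=\xi^\mu\omega^\mu$ for each message, independently, and let

$$\mathcal N=\max_{A\text{ large}}\#\{\mu\in A:T^A(x^\mu)=\xi^\mu\},$$

with $\mathcal N=0$ if there is no large set. By Jensen's inequality,

$$E\max_{A\text{ large}}\sum_{\mu\in A}\big(1-\operatorname{err}^A(\mu)\big)\le E\mathcal N .$$

It therefore suffices to prove that $E\mathcal N=o(M)$.

Choose new constants $m^p<t_0<t_1<t_2<b<\sqrt\rho\,m^p$, and a large fixed integer k. Split $[M]$ into k fixed groups of size $M/k+O(1)$. Fix a set I of $\lfloor N/k\rfloor$ neurons, and let $\mathcal P_0=\{S\in\mathcal P:S\cap I=\emptyset\}$. Then $|\mathcal P\setminus\mathcal P_0|\le(p/k)|\mathcal P|$. So, if k and then N are large enough, every large A and every group G satisfy

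$$\frac{|A\setminus G|\,|\mathcal P_0|}{D^2}\ge\frac{b^2}{2\ln N}.\tag{13}$$

For $\mathcal S\subseteq\mathcal P$, let $Q^{\mathcal S}$ be the $M\times M$ matrix with zero diagonal and

$$Q^{\mathcal S}_{\mu\nu}=\frac1D\sum_{S\in\mathcal S}x^\mu_S\,\xi^\nu_S\qquad(\mu\ne\nu).$$

Its off-diagonal entries have second moment $|\mathcal S|/D^2$. We write $Q=Q^{\mathcal P_0}$.

**Lemma 3.** *(i) $E\|Q^{\mathcal S}\|\to0$, uniformly over deterministic families $\mathcal S\subseteq\mathcal P$.*

*(ii) For each group G, the matrix $V=\big(D(Q_{\mu\nu}^2-EQ_{\mu\nu}^2)\big)_{\mu\in G,\,\nu\notin G}$ satisfies $\|V\|=o(M)$ w.h.p.*

For $\mu\in A\cap G$ and $i\in I$, we decompose the field as

$$h_i^A(x^\mu)=\xi_i^\mu K_i(\xi^\mu,x^\mu)+g_i^A(x^\mu)+Z^A_{\mu i}+R^A_{\mu i}.\tag{14}$$

Here, with $\mathcal S_i=\{S\in\mathcal P\setminus\mathcal P_0:i\notin S\}$,

$$g_i^A(x)=\sum_{\nu\in A}\xi_i^\nu L_i(\xi^\nu,x),\qquad Z^A_{\mu i}=\sum_{\nu\in A\setminus G}Q_{\mu\nu}\xi_i^\nu,$$

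$$R^A_{\mu i}=\sum_{\nu\in A\cap G}Q_{\mu\nu}\xi_i^\nu+\sum_{\nu\in A}Q^{\mathcal S_i}_{\mu\nu}\xi_i^\nu .$$

The same formulas define Z and R for $\mu\in G\setminus A$. We show, for all A at once, that R is small, that g fails to help at many neurons, and that Z overturns one of those neurons.

**Step 1: the remainder.** We claim that, with C independent of k,

$$E\max_A\sum_{\mu=1}^M\max_{i\in I}|R^A_{\mu i}|\le\big(C/\sqrt k+o(1)\big)M.\tag{15}$$

Let U be a deterministic $M\times M$ matrix, and let $s_i^\nu$ be independent uniform signs, with i ranging over at most N values. For fixed A, the function

$$s\mapsto\sum_\mu\max_i\Big|\sum_{\nu\in A}U_{\mu\nu}s_i^\nu\Big|$$

is convex. It is $\sqrt M\|U\|$-Lipschitz, as one sees by bounding each maximum by a Euclidean norm and applying Cauchy–Schwarz in μ. By the sub-Gaussian maximal inequality, its mean is at most $\sqrt{2M\ln(2N)}\,\|U\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Applying (T3) to the $2^M$ choices of A gives

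$$E\max_A\sum_\mu\max_i\Big|\sum_{\nu\in A}U_{\mu\nu}s_i^\nu\Big|\le\sqrt{2M\ln(2N)}\,\|U\|_F+CM\|U\|.\tag{16}$$

For the first sum in R, let U be the block-diagonal part of Q with respect to the groups. It is independent of the message bits in I, and $\|U\|\le\|Q\|$.

For the second sum, let $I'$ be a uniformly random subset of $[N]$, and let $\mathcal S(I')=\{S\in\mathcal P\setminus\mathcal P_0:S\cap I'=\emptyset\}$. Then

$$Q^{\mathcal S_i}=2^n\,E_{I'}\big[\mathbf 1_{\{i\in I'\}}\,Q^{\mathcal S(I')}\big].$$

By Jensen's inequality, at the cost of a factor $2^n$, we may fix $I'$, restrict i to $I'$, and take $U=Q^{\mathcal S(I')}$. This matrix is independent of the message bits in $I'$.

In both cases $E\|U\|_F^2\le CM\alpha/k$, and $E\|U\|=o(1)$ by Lemma 3(i). Applying (16) conditionally on U proves (15).

**Step 2: the lower-order field.** The tuple $g^A=(g_i^A)_i$ is determined by the d integers $\sum_{\nu\in A}\xi^\nu_S$, $S\in\mathcal L$. It therefore lies in a deterministic class $\mathcal G$ of size at most $(2M+1)^d=e^{o(M)}$. For $g\in\mathcal G$, put

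$$I_\mu(g)=\{i\in I:\xi_i^\mu g_i(x^\mu)\le0\}.$$

We claim that w.h.p.

$$\text{for every }g\in\mathcal G,\text{ all but }o(M)\text{ indices }\mu\text{ satisfy }|I_\mu(g)|\ge|I|/3.\tag{17}$$

Fix g and drop the index μ. Let $f_i(x)=1$ if $g_i(x)>0$, and $f_i(x)=-1$ otherwise. The function $f_i$ does not depend on $x_i$. Moreover $\xi=x\omega$, where x is uniform and independent of ω. For $i\ne j$, expanding in $x_i$ and $x_j$ gives

$$|E\,\xi_i\xi_jf_if_j|\le|E\,x_ix_jf_if_j|=|E\,\partial_jf_i\,\partial_if_j|\le\tfrac12E(\partial_jf_i)^2+\tfrac12E(\partial_if_j)^2 .$$

By (T5), $E(\sum_{i\in I}\xi_if_i)^2\le N^{3/2+o(1)}=o(|I|^2)$. So with probability $1-o(1)$, uniformly in g, at least a third of the $i\in I$ have $\xi_if_i=-1$. These i lie in $I_\mu(g)$.

The events for different μ are independent. Hoeffding's inequality and a union bound over $\mathcal G$ now give (17).

**Step 3: the top-order crosstalk.** Fix a group G, and let $s=(\xi_i^\nu)_{i\in I,\,\nu\notin G}$. Condition on all other message bits and on the flip patterns. This determines Q, V and the sets $I_\mu(g)$ for $\mu\in G$. By Lemma 3, (T1) and Step 2, we may assume that $\|Q\|=o(1)$, $\|V\|=o(M)$, $\max_{\mu,\nu}|Q_{\mu\nu}|\le\tau$, and that (17) holds within G.

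Fix a large A and any $g\in\mathcal G$, neither depending on s. Since $\|V\mathbf 1_{A\setminus G}\|^2=o(M^3)$, all but $o(M)$ indices $\mu\in G$ satisfy

$$\sum_{\nu\in A\setminus G}Q_{\mu\nu}^2=\frac{|A\setminus G|\,|\mathcal P_0|}{D^2}+o(\alpha)\quad\text{and}\quad|I_\mu(g)|\ge|I|/3 .$$

The error terms are uniform in A and g. Call these indices *regular*, and define

$$Y_\mu(s)=\max_{i\in I_\mu(g)}\big(-\xi_i^\mu Z^A_{\mu i}\big).$$

The terms in this maximum are independent. By (13) and (T4), each exceeds $t_2$ with probability at least $N^{-t_2^2/b^2-o(1)}$. There are order N terms and $t_2<b$, so $P(Y_\mu\le t_2)=o(1)$.

Let $\Lambda_t(s)=\sum_{\mu\text{ regular}}\max(Y_\mu(s),t)$. As in Step 1, this function is convex and $\sqrt M\|Q\|$-Lipschitz. Counting regular indices only, we have

$$\#\{\mu:Y_\mu\le t_1\}\le\frac{\Lambda_{t_2}-\Lambda_{t_1}}{t_2-t_1}\le\#\{\mu:Y_\mu\le t_2\}.$$

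The middle expression thus has mean $o(M)$. Apply (T3) to $\Lambda_{t_1}$ and $\Lambda_{t_2}$ separately. For every fixed $\varepsilon'>0$ and large N,

$$P\big(\#\{\mu:Y_\mu\le t_1\}>\varepsilon'M\big)\le C\exp\Big(-\frac{\varepsilon'^2M}{C\|Q\|^2}\Big)\le4^{-M}.$$

There are at most $2^Me^{o(M)}$ pairs $(A,g)$, and there are k groups. So w.h.p., for all pairs at once, all but $o(M)$ indices μ are regular and have $Y_\mu>t_1$. In particular, this holds for $g=g^A$.

**Step 4: conclusion.** By Lemma 1 and Hoeffding's inequality, w.o.p. $K_i(\xi^\mu,x^\mu)<t_0$ for all μ and i. Suppose that $\mu\in A$ is regular for $(A,g^A)$, that $Y_\mu>t_1$, and that $\max_{i\in I}|R^A_{\mu i}|\le t_1-t_0$. At a neuron i that attains $Y_\mu$, (14) gives

$$\xi_i^\mu h_i^A(x^\mu)<t_0+0-t_1+(t_1-t_0)=0,$$

so $T^A(x^\mu)\ne\xi^\mu$. Therefore, w.h.p.,

$$\mathcal N\le o(M)+\frac1{t_1-t_0}\max_A\sum_\mu\max_{i\in I}|R^A_{\mu i}| .$$

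Since $\mathcal N\le M$ always, (15) gives $\limsup E\mathcal N/M\le C/\sqrt k$. Letting $k\to\infty$ proves (b). ∎

## 4. Comparison of the capacities

Each threshold in this paper has the form $(1-2\delta)^{2(n-1)}N^{n-1}/(c_n\ln N)$. Table 1 lists the constants $c_n$. Its first row is the sufficient condition obtained from Appendix C by a union bound over the messages. The next two rows are sharp.

**Table 1.** The constant $c_n$. A smaller value means a larger capacity.

| Requirement | $c_n$ | n = 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Every message, no deletion (sufficient) | $2n(2n-3)!!$ | 4 | 18 | 120 | 1050 | 11340 |
| Typical message, no deletion | $2(2n-3)!!$ | 2 | 6 | 30 | 210 | 1890 |
| Every retained message | $2(n-1)!$ | 2 | 4 | 12 | 48 | 240 |

The gain over the second row is $C^{\rm ex}_\delta/C_\delta=2^{-p}\binom{2p}{p}$, which grows like $2^{p}/\sqrt{\pi p}$. For example, take $n=4$, $\delta=0$ and $N^3/(15\ln N)$ messages. The full network leaves almost none of them stable. After a vanishing fraction is deleted, all the others are stable.

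These values come from the asymptotic formulas. We have run no simulations and make no claim about small N.

## 5. Related works

### 5.1. Capacities of Hopfield networks and DAM networks

McEliece et al. [2] found the constants 1/2 and 1/4 for the Hopfield network, together with the factor $(1-2\delta)^2$ for one-step correction of random errors. Bovier [11] proved a sharp upper bound for perfect retrieval. Venkatesh and Baldi [12] and Burshtein [13] studied higher-order outer-product networks rigorously, with and without diagonal terms. For DAM networks, the constant $(2n-3)!!$ appears in [3]. Demircigil et al. [14] proved that it suffices for a closely related update rule, and Bao et al. [4] included δ-perturbed probes. All these works store the whole random sample.

The constant $(n-1)!$ is itself familiar. It belongs to a different network, in which all interactions with repeated indices are removed, so that $K_i$ replaces $\Gamma_i$ [12,13,15]. Sumikawa and Kabashima [16] recently studied that removal by dynamical mean-field theory, using Hermite polynomials. The decomposition in Lemma 1 expresses the same idea and is not new. What Theorem 1 adds is that the unmodified network reaches this constant by omitting a few messages, that it does so for every retained message without the factor n of the union bound, and that no selection from a pool of comparable size does better.

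### 5.2. Other related works

Capacity can also be increased by changing the learning rule, as in the projection rule [17] and unlearning [18], or by storing specially structured messages [19]. Theorem 1(b) places no limit on those approaches, since it concerns the rule (3) and subsets of a random pool.

Several ingredients come from other fields. Expurgation is classical in channel coding [5]. Our balancing weights are the calibration weights of survey sampling [20], and the last stage is randomized rounding [21]. Lemma 2(ii) uses the small-ball method [22], and Lemma 3(i) uses a standard decoupling of Gram matrices [23]. The correlation estimate behind (17) is borrowed from work on polynomial threshold functions [24].

## 6. Conclusion

For fixed degree and noise level, the one-step capacity of a DAM network after expurgation is asymptotic to $(1-2\delta)^{2(n-1)}N^{n-1}/(2(n-1)!\ln N)$. The lower-order crosstalk has far fewer parameters than there are messages, so a few deletions cancel it. The top-order crosstalk survives every selection from a pool of comparable size.

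The retained messages are fixed points, so Theorem 1(a) also holds for any number of update steps. Our converse covers only one step, and only pools that exceed the stored set by a constant factor. The multi-step capacity after expurgation, and the value of polynomially larger pools, remain open.

## Appendix A. Proof of Lemma 1

For $y\in\{\pm1\}^N$ we have $(\sum_jy_j)^n=\sum_Sr_{|S|}\,y_S$. Here $r_j$ counts the words in $[N]^n$ whose letters of odd multiplicity form a prescribed j-set. Thus $r_n=n!$ and $r_j=O(N^{(n-j)/2})$. Also, $r_j=0$ if $j>n$ or $n-j$ is odd.

Put $X=\sum_{j\ne i}\xi_jx_j$. The contribution of a message ξ to (3) is $\xi_i[(X+1)^n-(X-1)^n]$, and

$$\Gamma_i(\xi,x):=\frac{(X+1)^n-(X-1)^n}{2\,n!\,D}=\sum_{S\not\ni i}\frac{r_{|S|+1}}{n!\,D}\,\xi_Sx_S .$$

This is the stated decomposition, with $\kappa_j=r_{j+1}/(n!D)=O(N^{-(p+j)/2})$. Hence $|L_i|\le\sum_{j\le p-2}N^j\kappa_j=O(1/N)$.

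The numerator of $\Gamma_i$ is a polynomial in X with leading term $2nX^p$, and $p!D=N^p(1+O(1/N))$. This gives the pointwise estimates. Together with $EX^{2j}\sim(2j-1)!!N^j$, it also gives $E\Gamma_i^2$. Orthonormality of the monomials gives $EK_i^2=1/D$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The rows of Ψ and of Φ have identity second-moment matrices, and their squared norms are at most $N^p$ and d respectively. By (T2) with $\lambda=M$, the two bounds in (i) fail with probabilities at most $N^p\exp(-\ln N\sqrt{\ln\ln N})$ and $d(e/8)^{8M/d}$.

For (ii), (T1) and the Paley–Zygmund inequality give a constant $q>0$ such that $P(|\langle y,\phi_\nu\rangle|\ge1/2)\ge q$ for every unit vector y. The unit sphere has a net of mesh $1/(4\sqrt d)$ and size $\exp(O(d\ln N))=e^{o(M)}$. Apply Hoeffding's inequality at each point of the net. Then w.o.p. every unit vector y has $|\langle y,\phi_\nu\rangle|\ge1/4$ for at least $qM/2$ indices.

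Take $c_0=q/64$. At least $qM/4$ of these indices have $a_\nu=1$, so $\sum_\nu a_\nu\langle y,\phi_\nu\rangle^2\ge c_0M$. ∎

**Proof of Lemma 3.** (i) For $B\subseteq[M]$, let $Q_B$ agree with $Q^{\mathcal S}$ on $B\times B^c$ and vanish elsewhere. For uniformly random B we have $Q^{\mathcal S}=4E_BQ_B$. It therefore suffices to bound $E\|Q_B\|$ uniformly over fixed B.

Let $z_\mu$, $\mu\in B$, be the rows of $Q_B$. Given $x^\mu$, the variable $\|z_\mu\|^2$ is a polynomial of degree at most 2p in the messages of $B^c$, and it is a sum of independent terms. Its mean is at most $(1+o(1))\alpha$, and its variance is $O(M/D^2)=O(\alpha^2/M)$ by (T1). Applying (T1) to the centred variable gives $\|z_\mu\|^2\le2\alpha$ w.o.p.

Given the messages of $B^c$, the rows are independent, and

$$\Big\|\sum_{\mu\in B}Ez_\mu z_\mu^\top\Big\|\le\frac{M\|\Psi_{B^c}\|^2}{D^2},$$

where $\Psi_{B^c}$ consists of the rows of Ψ indexed by $B^c$. By Lemma 2(i), this is w.o.p. at most $\lambda=C/\sqrt{\ln\ln N}$.

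Apply (T2) to the vectors $z_\mu\mathbf 1\{\|z_\mu\|^2\le2\alpha\}$. For fixed $u>0$, the bound $M(e\lambda/u)^{u/(2\alpha)}$ is smaller than every power of $1/N$, because $\lambda\to0$ and $1/\alpha\asymp\ln N$. So $\|Q_B\|^2\le u$ w.o.p. Since $\|Q_B\|\le2M$ always and u is arbitrary, $E\|Q_B\|\to0$.

(ii) We have $V_{\mu\nu}=f(x^\mu\xi^\nu)$, where f is a symmetric polynomial of degree at most 2p in the coordinates outside I. It has mean zero, and its $L^4$ norm is bounded by (T1).

The Fourier coefficients of f are constant on each level, and each level from 1 to 2p contains at least $N/2$ sets. Hence $\max_S\hat f(S)^2=O(1/N)$, and so $\sum_S\hat f(S)^4=O(1/N)$.

The vectors $x^\mu$ $(\mu\in G)$ and $\xi^\nu$ $(\nu\notin G)$ are independent and uniform. For $\mu\ne\mu'$ and $\nu\ne\nu'$, it follows that

$$E\,V_{\mu\nu}V_{\mu\nu'}V_{\mu'\nu}V_{\mu'\nu'}=\sum_S\hat f(S)^4 .$$

Therefore $E\|V\|^4\le E\operatorname{tr}\big((VV^\top)^2\big)=O(M^4/N+M^3)=o(M^4)$. ∎

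## Appendix C. Proof of Proposition 1

Let $x=\xi^1\omega$. By Lemma 1, w.o.p.,

$$\xi_i^1h_i^{[M]}(x)=m^p+o(1)+\xi_i^1\sum_{\nu\ne1}\xi_i^\nu\,\Gamma_i(\xi^\nu,x).$$

Given $\xi^1$ and ω, the summands are independent and symmetric, with total variance $\sigma^2\sim\gamma m^{2p}/(2\ln N)$. By (T1), clipping them at Cτ changes nothing w.o.p. Bernstein's inequality then bounds the probability of an error at some neuron by $N^{1-1/\gamma+o(1)}$. This settles the case $\gamma<1$.

For $\gamma>1$, choose $c>0$ with $1-c>1/\gamma$, and fix a set I of $\lfloor N^{1-c}\rfloor$ neurons. For $i\in I$, let $\Gamma^I$ consist of the monomials of $\Gamma_i$ that avoid I. It does not depend on i.

The discarded monomials form a fraction $O(N^{-c})$ of each level. By (T1), replacing $\Gamma_i$ by $\Gamma^I$ therefore changes the crosstalk by $o(1)$ w.o.p. Also by (T1), w.o.p.,

$$\sum_{\nu\ne1}\Gamma^I(\xi^\nu,x)^2\sim\sigma^2,\qquad\max_{\nu\ne1}|\Gamma^I(\xi^\nu,x)|\le C\tau .$$

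Condition on ω and on all message bits except $\xi_i^\nu$ with $i\in I$ and $\nu\ne1$. The modified crosstalk terms are then independent across $i\in I$. By (T4), each overturns the signal with probability at least $N^{-1/\gamma-o(1)}$. Since $|I|\,N^{-1/\gamma-o(1)}\to\infty$, w.h.p. some neuron is wrong. ∎

## References

[1] J.J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, Proc. Natl. Acad. Sci. USA 79 (1982) 2554–2558.

[2] R.J. McEliece, E.C. Posner, E.R. Rodemich, S.S. Venkatesh, The capacity of the Hopfield associative memory, IEEE Trans. Inf. Theory 33 (1987) 461–482.

[3] D. Krotov, J.J. Hopfield, Dense associative memory for pattern recognition, Adv. Neural Inf. Process. Syst. 29 (2016) 1172–1180.

[4] H. Bao, R. Zhang, Y. Mao, The capacity of the dense associative memory networks, Neurocomputing 469 (2022) 198–208.

[5] R.G. Gallager, Information Theory and Reliable Communication, Wiley, 1968.

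[6] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[7] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[8] M. Talagrand, A new look at independence, Ann. Probab. 24 (1996) 1–34.

[9] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[10] D.M. Kane, The correct exponent for the Gotsman–Linial conjecture, Comput. Complexity 23 (2014) 151–175.

[11] A. Bovier, Sharp upper bounds on perfect retrieval in the Hopfield model, J. Appl. Probab. 36 (1999) 941–950.

[12] S.S. Venkatesh, P. Baldi, Programmed interactions in higher-order neural networks: the outer-product algorithm, J. Complexity 7 (1991) 443–479.

[13] D. Burshtein, Long-term attraction in higher order neural networks, IEEE Trans. Neural Netw. 9 (1998) 42–50.

[14] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, F. Vermet, On a model of associative memory with huge storage capacity, J. Stat. Phys. 168 (2017) 288–299.

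[15] L.F. Abbott, Y. Arian, Storage capacity of generalized networks, Phys. Rev. A 36 (1987) 5091–5094.

[16] Y. Sumikawa, Y. Kabashima, Testing the role of diagonal interactions in high-order Hopfield models via dynamical mean-field theory, arXiv:2604.03115 (2026).

[17] I. Kanter, H. Sompolinsky, Associative recall of memory without errors, Phys. Rev. A 35 (1987) 380–392.

[18] A. Fachechi, E. Agliari, A. Barra, Dreaming neural networks: forgetting spurious memories and reinforcing pure ones, Neural Networks 112 (2019) 24–40.

[19] C. Hillar, N.M. Tran, Robust exponential memory in Hopfield networks, arXiv:1411.4625.

[20] J.-C. Deville, C.-E. Särndal, Calibration estimators in survey sampling, J. Amer. Statist. Assoc. 87 (1992) 376–382.

[21] P. Raghavan, C.D. Thompson, Randomized rounding: a technique for provably good algorithms and algorithmic proofs, Combinatorica 7 (1987) 365–374.

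[22] V. Koltchinskii, S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, Int. Math. Res. Not. (2015) 12991–13008.

[23] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing: Theory and Applications, Cambridge University Press, 2012.

[24] I. Diakonikolas, P. Raghavendra, R.A. Servedio, L.-Y. Tan, Average sensitivity and noise sensitivity of polynomial threshold functions, SIAM J. Comput. 43 (2014) 231–253.
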